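# Learning Unions of Tree Patterns with Optimally Many Queries and over Small Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Ishizaka and Shinohara showed that unions of $k$ tree patterns are exactly learnable in polynomial time from $O(kn)$ equivalence and $O(k^2n\cdot\max\{k,n\})$ membership queries, where $n$ bounds the size of the counterexamples. Their alphabet $\Sigma$ must have more than $k$ symbols, at least $k-1$ of them of nonzero arity, and their lower bound is $\Omega(kn)$. We improve this theorem in two ways. First, we reduce the number of membership queries to $O(k^2n)$ in the same model, and prove a matching lower bound $\Omega(k^2n)$ on the total number of queries for $k\le n^{O(1)}$. Second, we remove the condition on the alphabet by allowing larger unions as hypotheses. The resulting algorithm runs in polynomial time whenever $k=O(|\Sigma|)$, and in time $k^{O(k)}n^{O(1)}$ over every fixed alphabet. Polynomial time for all alphabets with $|\Sigma|\ge k^{1-\varepsilon}$ would imply polynomial time learning of DNF. All our algorithms are deterministic.

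## 1 Introduction

A union of simple concepts can be much harder to learn than a single one, because a positive example does not reveal which member of the union it belongs to. We study this problem for *tree patterns*, that is, first-order terms. A pattern, whose variables may repeat, stands for the set of its ground instances. The class $TP^k$ consists of the unions of at most $k$ patterns.

A single pattern can be learned by computing least general generalizations [14, 15]. Arimura, Ishizaka and Shinohara [5] extended this method to $TP^k$ under the following condition on the alphabet:

$$|\Sigma|>k,\ \text{ and }\Sigma\text{ has at least }k-1\text{ symbols of nonzero arity.}\tag{$*$}$$

Their main result [5, Theorem 9] is a polynomial time algorithm with $O(kn)$ equivalence queries and $O(k^2n\cdot\max\{k,n\})$ membership queries. They also proved that $\Omega(kn)$ queries are necessary. This leaves two questions: how many queries are needed, and what can be done without $(*)$, which fails over any fixed alphabet once $k$ is large?

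Amoth, Cull and Tadepalli [3] also learn unions of ordered tree patterns with these two types of queries. If fresh constants are freely available, one membership query simulates a subset query, and $O(k^2n)$ queries suffice by [5, Theorem 7]. A finite alphabet does not allow this simulation. Goldman and Kwek [11] learn unions of a constant number of tree patterns without membership queries, but the degree of their polynomial grows with $k$. For the propositional analogue, $k$-term DNF, Blum and Rudich [7] achieved time $2^{O(k)}n^{O(1)}$, and Alman et al. [2] achieved $2^{\tilde O(\sqrt k)}n^{O(1)}$. These algorithms do not handle the equalities between subtrees that repeated variables impose.

We prove the following results.

1. **The optimal number of queries.** Under $(*)$, with hypotheses in $TP^k$, polynomial time learning is possible with $O(kn)$ equivalence and $O(k^2n)$ membership queries (Theorem 4). If $\Sigma$ has a binary symbol and $3\le k\le n^{O(1)}$, every deterministic learner in this model needs $\Omega(k^2n)$ queries (Theorem 15).

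2. **Arbitrary alphabets.** Let $\|\Sigma\|$ be the number of symbols plus the sum of their arities. Over every finite alphabet, $TP^k$ is learnable with $O(kn)$ equivalence queries in time $(k\|\Sigma\|n)^{O(\lceil k/|\Sigma|\rceil)}$. This is polynomial for $|\Sigma|\ge\varepsilon k$, for any fixed $\varepsilon>0$. Over a fixed alphabet, $TP^k$ is also learnable in time $k^{O(k)}n^{O(1)}$ (Theorem 13). Here the hypotheses may contain more than $k$ patterns.

Section 2 fixes notation, and Section 3 gives the algorithm with $O(k^2n)$ queries. Section 4 simulates subset queries over any alphabet, and Section 5 builds a learning algorithm on this simulation. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Unions of tree patterns

Let $\Sigma$ be a finite ranked alphabet with $s\ge2$ symbols, including a constant $0$. The *stub* of a symbol $f$ is the ground term $f(0,\dots,0)$. Positions in a term are sequences of argument numbers, and $|p|$ is the number of positions of $p$. The *size* of $p$ is $|p|$ minus the number of its distinct variables.

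We write $p\preceq q$ if $p=q\theta$ for a substitution $\theta$, and identify patterns that differ by a renaming. The language $L(p)$ is the set of ground instances of $p$, and $L(H)=\bigcup_{p\in H}L(p)$.

We use two facts from [14, 15]. First, $p\prec q$ implies that $p$ has larger size than $q$. Second, every nonempty set of patterns has a least general generalization (*lgg*), computable in polynomial time if the set is finite. We write $p\sqcup q$ for the lgg of $\{p,q\}$, and $p\sqcup W$ for that of $\{p\}\cup W$.

There are two kinds of *elementary steps* (cf. [15]):

- An *expansion* replaces a variable everywhere by $f(z_1,\dots,z_l)$, where $l\ge0$ and the $z_i$ are new and distinct.
- An *identification* replaces a variable everywhere by another variable of the pattern.

If $h=r\theta\prec r$, then $h$ is reached from $r$ by elementary steps, which can be found in polynomial time. Indeed, expand a variable whose value under $\theta$ is not a variable, or identify two variables with equal values, and repeat.

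A nonempty set $\Theta$ of ground substitutions *separates* a set $Y$ of variables if each variable in $Y$ receives two values with different root symbols, and any two variables in $Y$ receive different values under some member of $\Theta$.

**Lemma 1.** *The lgg of $\{r\theta:\theta\in\Theta\}$ is $r$ if and only if $\Theta$ separates the variables of $r$.*

*Proof.* The lgg is strictly below $r$ exactly when some elementary step applied to $r$ retains all the terms $r\theta$ as instances. This says that $\Theta$ fails to separate. □

### 2.2 The learning problem

We use Angluin's model of exact learning [4]. The learner knows $\Sigma$ and $k\ge1$, and must find a union with the same language as a target $H_*\in TP^k$. The query $MEMB(w)$ tells whether the ground term $w$ is *positive*, that is, in $L(H_*)$. The query $EQUIV(H)$ either confirms $L(H)=L(H_*)$ or returns a term in the symmetric difference.

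A learner is *proper* if all its hypotheses lie in $TP^k$. Our upper bounds hold at every moment of a run, with $n\ge2$ bounding the sizes of the counterexamples received so far.

For a pattern $r$, put $J(r)=\{p\in H_*:r\preceq p\}$. We call $r$ *correct* if $J(r)\ne\emptyset$, and *safe* if $L(r)\subseteq L(H_*)$. Correct patterns are safe. The converse holds if $s>k$; this is the *compactness* property ([6]; [5, Proposition 1]).

## 3 Learning with $O(k^2n)$ Queries

In this section we assume $(*)$. As in [5], we try to merge each counterexample into a pattern of the hypothesis, and our test instances are adapted from [5, Lemma 8]. Two changes reduce the cost. We generalize by one elementary step at a time, so a successful test needs only $O(k)$ queries. We also remember which symbols gave misleading answers, so an unsuccessful test has constant amortized cost.

### 3.1 The learning algorithm

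Fix a set $F$ of $k-1$ symbols of nonzero arity. Let $1$ denote the stub of a symbol outside $F\cup\{0\}$.

For $f\in F$ and a pattern $r$ with variables $x_1,x_2,\dots$, define a substitution $\gamma_f$ as follows. The term $\gamma_f(x_i)$ has $i|r|$ occurrences of $f$, all on its leftmost branch, and has $0$ at every other position.

Suppose that $h=r\{y/t\}$ results from $r$ by one elementary step. Let $g$ be the root symbol of $t$ if that symbol is in $F$; otherwise $g$ is undefined. The *basic instances* of $r$ are:

- for each $a,b\in\{0,1\}$, the *Boolean instance* that gives $y$ the value $a$ and all other variables the value $b$;
- if $g$ is defined, the instance $u$ that gives $y$ the value $0$ and follows $\gamma_g$ on the other variables.

Each pattern $h$ of the hypothesis carries a set $M(h)\subseteq F$ of *marks*. Figure 1 gives the algorithm.

```
Procedure REFINE
  H := ∅
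  while EQUIV(H) returns a counterexample w do
    for each h in H do
      while w ∉ L(H) do
        choose r ⪯ h ⊔ w from which h results by one elementary step
        if TEST(h, r) accepts then replace h by r, keeping its marks
        else go on to the next member of H
    if w ∉ L(H) then add w to H, with no marks
  return H

Procedure TEST(h, r)
  query the basic instances of r, and reject if one is negative
  for each f in F − M(h) other than g do
    if MEMB(rγ_f) returns "no" then
      add to M(h) the symbols that received "yes" in this loop, and reject
  accept
```
**Fig. 1.** A proper learning algorithm under condition $(*)$.

### 3.2 The correctness and the complexity

We say that $p$ *needs $f$ over $r$* if $p$ has the symbol $f$ at a position where $r$ does not have $f$. The position may be absent from $r$. In this case:

- $r\not\preceq p$;
- $p$ needs $f$ over every generalization of $r$;
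- $r\theta\notin L(p)$ whenever $f$ does not occur in $\theta$.

**Lemma 2.** *If $r\gamma_f\in L(p)$ but $r\not\preceq p$, then $p$ has $f$ at a position where $r$ has a variable.*

*Proof.* Suppose not. By induction from the root, $r$ agrees with $p$ wherever $p$ has a function symbol. Since $r\not\preceq p$, there are two occurrences of a variable in $p$ at which $r$ has different subterms. These become equal under $\gamma_f$. At a topmost disagreement we get $x_i\gamma_f=t'\gamma_f$ for a subterm $t'\ne x_i$ of $r$.

Let $l<|r|$ be the length of the leftmost branch of $t'$. Let $j$ be the index of the variable at its end, or $0$ if it ends in a constant. Comparing leftmost branches gives $i|r|=l+j|r|$. Hence $l=0$ and $j=i$, a contradiction. □

We call $M(h)$ *justified* if there are distinct patterns $p_f\in H_*$, for $f\in M(h)$, such that $p_f$ needs $f$ over $h$. This property survives generalization of $h$.

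**Lemma 3.** *Let $h$ be correct and $M(h)$ justified. Then $TEST(h,r)$ accepts if and only if $r$ is correct, and $M(h)$ remains justified.*

*Proof.* If $r$ is correct, every answer is "yes" and no mark is added. So assume that $r$ is incorrect.

Whenever $r\gamma_f$ receives "yes" in the loop, choose $p_f\in J(r\gamma_f)$. By Lemma 2, $p_f$ has $f$ at a variable position of $r$. Since $f\neq g$, the pattern $h$ does not have $f$ there, so $p_f$ needs $f$ over $h$. Also, $p_f$ differs from every $p_{f'}$ with $f'\ne f$, because $f'$ does not occur in $\gamma_f$. Thus any new marks are justified.

Suppose now that the test accepts. We have chosen $p_f$ for all $f\in F$, except for $g$ when $g$ is defined and unmarked. In that case choose $p_g\in J(h)$. As $r\gamma_g\in L(h)$, the pattern $p_g$ differs from the others, and it needs $g$ over $r$ by Lemma 2.

We now have $k-1$ distinct patterns $p_f$, each needing $f$ over $r$. None of them covers a Boolean instance. So $H_*$ has exactly one further pattern $p$, and $L(p)$ contains all the Boolean instances. These give every variable two different roots and distinguish $y$ from every other variable. There are two cases.

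(i) *The symbol $g$ is undefined or marked.* Each $p_f$ needs $f$ over $h$, so $h\preceq p$. The instances of $h$ distinguish all variables of $r$ other than $y$. Lemma 1 gives $r\preceq p$.

(ii) *The symbol $g$ is defined and unmarked.* The positive instance $u$ lies in $L(p)$ or in $L(p_g)$. If $u\in L(p)$, then $r\preceq p$, since $u$ distinguishes all variables other than $y$. If $u\in L(p_g)$, then $r\preceq p_g$, since the lgg of $L(h)\cup\{u\}$ is $r$ by Lemma 1.

Both cases contradict the assumption that $r$ is incorrect. □

**Theorem 4.** *Under $(*)$, REFINE properly learns $TP^k$ in polynomial time with at most $k(n+1)+1$ equivalence queries and $O(k^2n)$ membership queries.*

*Proof.* By Lemma 3 and induction, all members of $H$ are correct, so all counterexamples are positive.

The nonempty sets $J(h)$, for $h\in H$, are pairwise disjoint. Indeed, generalizing $h$ only shrinks $J(h)$. When $w$ is added, every $h\sqcup w$ lies above an incorrect pattern, so $J(h)\cap J(w)=\emptyset$. Hence $|H|\le k$.

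An accepted step decreases the size of a member of $H$, so at most $kn$ tests accept. Each counterexample causes an accepted step or an addition. There are therefore at most $k(n+1)$ counterexamples and at most $k^2(n+1)$ rejecting tests.

An accepting test makes at most $k+4$ queries. A rejecting test makes at most six, plus one for each new mark, and fewer than $k^2$ marks are ever placed. The total is at most
$$kn(k+4)+6k^2(n+1)+k^2=O(k^2n).$$
All queried terms can be constructed in polynomial time. □

## 4 Replacing a Subset Query over Any Alphabet

From now on $\Sigma$ is arbitrary, and safe patterns need not be correct. For example, let $\Sigma=\{0,\ g(\cdot),\ f(\cdot,\cdot,\cdot)\}$ and
$$H_*=\{f(g(x),y,z),\ f(f(x_1,x_2,x_3),y,z),\ f(x,y,y)\}.$$
For every $m$, the pattern $f(x,g^m(x),g^m(0))$ is safe but incorrect. Put
$$d=\left\lfloor \frac{2k}{s-1}\right\rfloor,\qquad D=\left\lceil \frac ks\right\rceil,$$
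so that $d\le 4D$. We show that a safe pattern can be made correct by at most $d$ expansions, while retaining any prescribed instance. Propositional precursors of this fact are Tarsi's lemma [1] and the observation of Blum and Rudich [7] that few single-bit changes of an assignment can satisfy a new term of a DNF.

If a ground term $u$ is outside $L(p)$, it has a *conflict* with $p$ of one of two types.

- (i) At some position $\pi$, the terms $u$ and $p$ have different function symbols, and they agree above $\pi$.
- (ii) The term $u$ agrees with all function symbols of $p$. For two occurrences $\rho,\rho'$ of a variable in $p$ and some $\delta$, it has different symbols at $\rho\delta$ and $\rho'\delta$. We take $\delta$ minimal under the prefix order.

Any ground term with the same symbols as $u$ at these one or two conflict positions is also outside $L(p)$.

**Lemma 5.** *If $r\tau$ is a negative ground instance, there is a set $Y$ of at most $2k$ variables such that $r\tau'$ is negative for every ground $\tau'$ that agrees with $\tau$ on $Y$.*

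*Proof.* Choose a conflict with each $p\in H_*$. For every conflict position at or below an occurrence of a variable of $r$, put that variable into $Y$. □

Let $u=r\tau$ be ground. A *site* of $u$, relative to $r$, is a pair $(x,\delta)$ of a variable $x$ of $r$ and a position $\delta$ of $\tau(x)$. Its *copies* are the positions $\pi\delta$ of $u$, where $\pi$ ranges over the occurrences of $x$ in $r$. A *switch* at this site replaces the subterm of $\tau(x)$ at $\delta$ by a stub with a different root. Each site has $s-1$ switches, and each of them yields an instance of $r$.

**Lemma 6.** *If $u=r\tau\notin L(p)$, at most two switches of $u$ yield a member of $L(p)$.*

*Proof.* Fix a conflict of $u$ with $p$, and suppose that a switch at the site $v$ yields $u'\in L(p)$.

For type (i), the symbol at $\pi$ has changed and those above it have not. So $\pi$ is a copy of $v$, and the new symbol is that of $p$. This determines the switch.

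For type (ii), no copy of $v$ lies strictly above $\rho$ or $\rho'$, since both $u$ and $u'$ agree with $p$ there. As the conflict has disappeared, there is a shortest prefix $\delta'$ of $\delta$ such that $\rho\delta'$ or $\rho'\delta'$ is a copy of $v$. They are not both copies, because $u$ has different subterms at them. So exactly one of their two symbols changes.

These symbols are equal in $u'$, hence different in $u$, and therefore $\delta'=\delta$. Thus one of the two conflict positions is a copy of $v$, and the new symbol is the one at the other position. □

A *stub instance* of a pattern is obtained by substituting a stub for each variable.

**Lemma 7.** *Let $a\in L(r)$. There is a pattern $q\succeq a$, obtained from $r$ by at most $d$ expansions, such that:*

1. *if $r$ is safe, then $q$ is correct;*
2. *if $a$ is negative, then $q$ has a negative stub instance.*

*Proof.* Start with $u=a$ and call all its sites *old*. As long as some switch at an old site yields a term $u'$ with $J(u')\subseteq J(u)$, replace $u$ by $u'$. That site and all sites below it cease to be old. The process ends with a term $u$ and a set $Z$ of old sites, which is closed under taking ancestors.

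Each of the $(s-1)|Z|$ switches at these sites enters $L(p)$ for some $p\in H_*-J(u)$. By Lemma 6, $(s-1)|Z|\le2k$, so $|Z|\le d$.

Obtain $q$ from $r$ by expanding the sites of $Z$ from the top down, using their symbols in $a$. Every term visited by the process is an instance of $q$. The variables of $q$ correspond to the topmost sites outside $Z$. Each of these was switched once and never altered afterwards, so $u$ is a stub instance of $q$. Since $J(u)\subseteq J(a)$, statement 2 follows.

If $r$ is safe, choose $p\in J(u)$. Then $L(p)$ contains every visited term. For each variable of $q$, two consecutive visited terms differ only in the value of that variable, and they give it different roots. Lemma 1 yields $q\preceq p$. □

The next proof combines Lemma 7 with standard tools: hashing modulo a prime [10], affine hash functions [9], and splitting into intervals [13].

**Lemma 8.** *Whether a pattern $r$ with $|r|\le n$ is safe can be decided with $(k\|\Sigma\|\log n)^{O(D)}$ membership queries, in time polynomial in this bound and $n$.*

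*Proof.* We construct a list of instances of $r$ that contains a negative one whenever $r$ is unsafe. It then suffices to query the whole list.

*Reducing the number of variables.* Number the variables of $r$. For a prime $\ell$, let $r_\ell$ result from identifying variables whose numbers are congruent modulo $\ell$. Suppose that $r$ is unsafe, and take $Y$ from Lemma 5. The product of the pairwise differences of the numbers in $Y$ is at most $n^{2k^2}$. So one of the first $\lfloor2k^2\log_2n\rfloor+1$ primes does not divide it. For this prime the variables of $Y$ stay distinct, and $r_\ell$ is unsafe.

We try all these primes and all sequences of at most $d$ expansions of $r_\ell$. This gives $(k\|\Sigma\|\log n)^{O(D)}$ patterns, each with at most $N=(k\|\Sigma\|\log n)^{O(1)}$ variables. By Lemma 7, one of them, say $q$, has a negative stub instance. Regard stub instances of $q$ as colorings of its variables by symbols, and let $\chi$ be a negative coloring.

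*Reducing to disequations.* Let $p\in H_*$, and suppose that the set $A$ of colorings covered by $p$ is nonempty. Consider all equations that hold throughout $A$ and have the form "$x$ has color $f$" or "$x$ and $y$ have the same color". Impose them on $q$ by substituting stubs and identifying variables. The set $A$ separates the remaining variables, so the resulting pattern lies below $p$ by Lemma 1. Hence $\chi$ violates one of these equations.

We obtain at most $k$ disequations, all satisfied by $\chi$, such that every coloring satisfying them is negative.

*Enumerating colorings.* Choose a prime $P$ with $s/2<P\le s$, and identify $P$ of the symbols with the field $\mathbb F_P$. Label the variables by distinct vectors in $\mathbb F_P^{\lceil\log_PN\rceil}$. There are at most $P^2N$ affine functions from this space to $\mathbb F_P$.

Call a variable *heavy* if it occurs in at least $P$ of the disequations, and *light* otherwise. There are at most $2k/P$ heavy variables; color them as in $\chi$. Charge each disequation that has a light variable to its last light variable in a fixed order. Cut the sequence of light variables greedily into intervals of total charge less than $P$. Two consecutive intervals have total charge at least $P$, so there are at most $2k/P+1$ intervals.

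Color the intervals in order. A uniformly random affine function has uniform, pairwise independent values. It therefore violates each disequation charged to the current interval with probability at most $1/P$, and some affine function satisfies them all.

Thus some negative coloring is described by $O(D)$ heavy variables with their colors, $O(D)$ interval boundaries, and $O(D)$ affine functions. We list all $(Ns)^{O(D)}$ colorings of this form. □

**Corollary 9.** *If $|\Sigma|>k$, then $TP^k$ is properly learnable in polynomial time, whatever the arities are.*

*Proof.* By compactness, the procedure of Lemma 8 decides correctness, and $D=1$. Use it in place of TEST in REFINE. □

## 5 Learning Unions over Any Alphabet

A test for safety does not by itself rescue REFINE when $s\le k$. The hypothesis can acquire safe but incorrect patterns, and then the argument that bounds $|H|$ fails. We use a local search that may undo $d$ steps of generalization in order to gain $d+1$.

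### 5.1 The learning algorithm

For a ground term $a=r\sigma$, define
$$rank_a(r)=\sum_{x\text{ a variable of }r}|\sigma(x)|.$$
This integer lies between $0$ and $|a|$. An expansion that stays above $a$ lowers it by exactly one, and an identification that stays above $a$ lowers it by at least one. Consequently,
$$a\preceq q\prec r\quad\Longrightarrow\quad rank_a(q)<rank_a(r).\tag{1}$$

For $q\succeq a$ and a set $X$ of variables, let $q[X]$ result from replacing the variables outside $X$ by their values in $a$. Let $q^x$ result from the expansion of $x$ that stays above $a$.

The procedure EXTEND in Figure 2 searches for a few expansions after which a set $W$ of examples can be merged safely into $q$. It decides safety by Lemma 8. For a set $U$ of examples, put
$$\mathcal N(a,r,U)=\bigcup_{W\subseteq U,\ |W|\le d+1}EXTEND(a,r,W,d).$$
The algorithm CLIMB has a parameter $m$, the number of recent counterexamples used in the search. We allow $m=\infty$.

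```
Procedure CLIMB(m)
  H := ∅
  for t = 1, 2, ... do                                   /* stage t */
    if EQUIV(H) returns "yes" then return H
    let w_t be the counterexample;  r_t := w_t
    U := the last min{m, t} counterexamples
    for i = 1, ..., t do
      while some r in N(w_i, r_i, U) has larger w_i-rank than r_i do r_i := r
      add all members of N(w_i, r_i, U) to H

Procedure EXTEND(a, q, W, e)
  if q ⊔ W is safe then return {q ⊔ W}
  if e = 0 then return ∅
  find an inclusion-minimal set X of variables such that q[X] ⊔ W is unsafe
  return the union of EXTEND(a, q^x, W, e − 1) over all x in X
```
**Fig. 2.** A learning algorithm for an arbitrary alphabet.

### 5.2 The correctness and the complexity

**Lemma 10.** *If the lgg of a set $S$ of ground terms is unsafe, then so is the lgg of some subset with at most $4k$ elements.*

*Proof.* Let $r$ be the lgg, and write $S=\{r\theta:\theta\in\Theta\}$. Take a negative instance $r\tau$ and a set $Y$ as in Lemma 5. By Lemma 1, $\Theta$ separates $Y$.

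A subset $\Theta'$ with at most $4k$ elements already separates $Y$. To form it, take one substitution, then at most $2k$ more to give each variable a second root, and then at most $2k-1$ more to distinguish the variables.

Write the lgg of $\{r\theta:\theta\in\Theta'\}$ as $r\nu$. Every member of $\Theta'$ factors through $\nu$, so $\nu$ maps $Y$ to distinct variables. Hence $r\nu$ has a ground instance $r\tau'$ with $\tau'=\tau$ on $Y$. This instance is negative. □

**Lemma 11.** *Let $a\in L(r)$ and $|a|\le n$.*

1. *Every member of $\mathcal N(a,r,U)$ is safe and lies above $a$.*
2. *Let $q\succeq a$ result from $r$ by at most $d$ expansions, and let $W\subseteq U$ with $|W|\le d+1$. If $q\sqcup W$ is safe, it lies below a member of $\mathcal N(a,r,U)$.*
3. *Computing $\mathcal N(a,r,U)$ takes $O\big(n(4k)^d(|U|+1)^{d+1}\big)$ tests of safety.*

*Proof.* Statement 1 is immediate.

For statement 2, consider a call $EXTEND(a,q',W,e)$ such that $q$ results from $q'$ by at most $e$ expansions. If $q'\sqcup W$ is safe, it is the required pattern. Otherwise $e>0$. Some $x\in X$ must be expanded on the way from $q'$ to $q$, since otherwise $q'[X]\preceq q$, and $q'[X]\sqcup W$ would be safe. This expansion can be performed first, so induction applies to the recursive call for $x$.

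For statement 3, note that unsafety of $q[X]\sqcup W$ is preserved when $X$ grows. So a minimal $X$ is found by trying to delete each variable once. It remains to show $|X|\le4k$.

For $x\in X$, obtain $a_x$ from $a$ by changing the value of $x$ to a stub with another root. By Lemma 1, $q[X]\sqcup W$ is the lgg of $\{a\}\cup\{a_x:x\in X\}\cup W$. Lemma 10 gives a subset of at most $4k$ of these terms with an unsafe lgg. By minimality of $X$, this subset includes every $a_x$. □

The next lemma is the main step. Although $r_i$ may be incorrect, at a local optimum the hypothesis covers the lgg of all the examples in $U$ that belong to a certain target pattern.

**Lemma 12.** *Consider $r_i$, $U$ and $H$ at the end of a stage. Let $q$ result from $r_i$ by at most $d$ expansions, with $w_i\preceq q\preceq p\in H_*$, and put $V=U\cap L(p)$. Then*
$$L(q\sqcup V)\subseteq L(H)\qquad\text{and}\qquad rank_{w_i}(q\sqcup V)\le rank_{w_i}(q)+d.$$

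*Proof.* Let $W\subseteq V$ with $|W|\le d+1$. Since $q\sqcup W\preceq p$, Lemma 11 places $q\sqcup W$ below a member of $\mathcal N(w_i,r_i,U)\subseteq H$. The while loop has ended, so by (1),
$$rank_{w_i}(q\sqcup W)\le rank_{w_i}(r_i)\le rank_{w_i}(q)+d.$$

Now start with $W=\emptyset$, and repeatedly add an element of $V$ outside $L(q\sqcup W)$. Each addition increases the rank, so there cannot be $d+1$ additions. Hence $q\sqcup V=q\sqcup W$ for some $W$ with $|W|\le d$, and both claims follow. □

**Theorem 13.** *For every finite alphabet $\Sigma$ and every $k$, CLIMB exactly learns $TP^k$ from equivalence and membership queries, using finite unions of tree patterns as hypotheses. With $D=\lceil k/|\Sigma|\rceil$, the following bounds hold.*

1. *For $m=\infty$, it makes at most $k(n+1)+1$ equivalence queries and runs in time $(k\|\Sigma\|n)^{O(D)}$.*
2. *For $m=kd+1$, it runs in time $2^{O(k)}(k\|\Sigma\|)^{O(D)}n^{O(1)}$.*

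*The implied constants are absolute.*

*Proof.* All members of $H$ are safe. So all counterexamples are positive, and all $r_i$ are safe. By Lemma 7, a pair $(q,p)$ as in Lemma 12 always exists, and the same pair can be used as long as $r_i$ is unchanged.

Each $r_i$ changes at most $n$ times. Thus $T$ stages require at most $T^2+Tn$ computations of $\mathcal N$. We now bound $T$.

*Statement 1.* At the end of stage $t$, apply Lemma 12 with $i=t$, and call the target pattern $p_t$. From then on, $H$ covers the lgg $h_t$ of $\{w_1,\dots,w_t\}\cap L(p_t)$.

If $t<t'$ and $p_t=p_{t'}$, then $w_{t'}\in L(p_t)-L(h_t)$, and so $h_t\prec h_{t'}$. These patterns have sizes between $0$ and $n$. Each target pattern therefore occurs at most $n+1$ times as $p_t$, which gives $T\le k(n+1)$. The time bound follows from Lemmas 8 and 11.

*Statement 2.* Divide the run into *phases* of $m=kd+1$ stages. Call $p\in H_*$ *frequent* in a phase if it covers more than $d$ of that phase's counterexamples. The other target patterns together cover at most $kd$ of them. So each complete phase has a counterexample $w$ such that every member of $J(w)$ is frequent. Choose one as the *leader* of the phase.

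Suppose that a phase has leader $w$, and an earlier phase has a leader $w_i$ with $J(w_i)=J(w)$. We claim that $r_i$ changes during the later phase. If not, one pair $(q,p)$ serves for $r_i$ from the end of the preceding phase to the end of this one. Since $p\in J(w_i)$ is frequent, it covers counterexamples $v_1,\dots,v_{d+1}$ of this phase, listed in order of arrival.

Just before $v_l$ arrives, $U$ contains $v_1,\dots,v_{l-1}$. By Lemma 12, $H$ then covers $q\sqcup\{v_1,\dots,v_{l-1}\}$, so $v_l$ is not an instance of this pattern. It follows from (1) that
$$rank_{w_i}(q\sqcup\{v_1,\dots,v_{d+1}\})\ge rank_{w_i}(q)+d+1.$$
This contradicts Lemma 12 at the end of the phase, and proves the claim.

Consequently, each nonempty subset of $H_*$ equals $J(w)$ for at most $n+1$ leaders $w$, and $T\le2^k(n+1)m$. Apply Lemmas 8 and 11 with $|U|\le kd+1$. The factor $(\log n)^{O(D)}$ is absorbed using $(\ln n)^j\le j!\,n$ and $D\le k$. □

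**Corollary 14.** *For each fixed $\varepsilon>0$, the class $TP^k$ is learnable in polynomial time over all alphabets with $|\Sigma|\ge\varepsilon k$. Over each fixed alphabet it is learnable in time $k^{O(k)}n^{O(1)}$, which is polynomial in $n$ for $k=O(\log n/\log\log n)$.*

The usual conversions [4, 12] give corresponding PAC-learning and on-line prediction algorithms with membership queries.

## 6 Insufficiency of Fewer Queries

We now show that both bounds of Theorem 4 are optimal. The adversary reveals a new variable of the target but conceals which of the $k$ patterns contains it. A proper learner must find this out, and each query excludes at most one candidate.

**Theorem 15.** *Let $\Sigma$ contain a symbol $f$ of arity at least two. Fix an integer $c\ge1$, let $n$ be sufficiently large, and let $3\le k\le n^c$. Even when all target patterns and counterexamples have size at most $n$, the following hold in the worst case for deterministic learners of $TP^k$.*

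1. *A proper learner makes $\Omega(k^2n)$ queries in total.*
2. *A learner with arbitrary hypotheses that makes at most $n^c$ membership queries makes $\Omega(kn)$ equivalence queries.*

*The constants depend only on $c$ and the arity of $f$.*

*Proof.* Encode a tuple $\langle t_1,\dots,t_l\rangle$ as $f(t_1,f(t_2,\dots f(t_l,0)\dots))$, filling any spare arguments with $0$. Put $c_0=0$ and $c_{i+1}=f(c_i,0,\dots,0)$. Let $b=3c+2$.

Our tuples have $N$ *ordinary* places and $G=\lfloor N/(4b^2)\rfloor$ *leading* places. Choose $N=\Theta(n)$ so that all such tuples over $\{c_0,\dots,c_3\}$ have size at most $n$. The *support* of a tuple is the set of places with an entry other than $0$, and $\mathbf 0$ is the tuple with empty support.

A *block of type $\ell$* consists of the $\ell$th leading place and $b$ ordinary places. A family $\mathcal B$ of disjoint blocks defines a tuple pattern $p(\mathcal B)$. This pattern has one variable for each block, repeated at all places of that block, and has $0$ elsewhere.

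The adversary maintains families $\mathcal B_1,\dots,\mathcal B_k$, with patterns $p_i=p(\mathcal B_i)$, such that:

- (A) $L(p_i)\cap L(p_j)=\{\mathbf 0\}$ for $i\neq j$;
- (B) all answers given so far are valid for the target $\{p_1,\dots,p_k\}$.

Initially each family has one block of type $1$, and these blocks are distinct. In round $\ell=2,\dots,G$, the families receive one block of type $\ell$ each, one family at a time. We may assume that at most $Q=n^{2c+1}$ queries are made, since otherwise the conclusions already hold.

*Claim.* Let $I\ne\emptyset$ index the families not yet served in round $\ell$. There are a block $B$ of type $\ell$ and a set $C\subseteq I$ with $|C|\ge|I|/2$ such that, for every $i\in C$, the block $B$ is disjoint from the blocks of $\mathcal B_i$, and adding it to $\mathcal B_i$ preserves (A) and (B).

*Proof of the claim.* Call $B$ *available* for $i$ if it is disjoint from the blocks of $\mathcal B_i$. A random block of type $\ell$ is unavailable for a given $i\in I$ with probability at most $b^2G/N\le1/4$. By Markov's inequality, at least $\frac12\binom Nb$ blocks are available for at least half of $I$.

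Fix $i\in I$. We count the available blocks whose addition to $\mathcal B_i$ violates (B) or (A).

Suppose that adding $B$ makes a previously negative term positive. Then $B$ is the part of that term's support outside the blocks of $\mathcal B_i$. So at most $Q$ blocks violate (B).

Suppose that each of $B$ and $B'$ violates (A) for the same $j$. Then there are unions $X,X'$ of blocks of $\mathcal B_i$ such that $X\cup B$ and $X'\cup B'$ are unions of blocks of $\mathcal B_j$. Their intersection is again a union of blocks of $\mathcal B_j$, and it is the disjoint union of $X\cap X'$ and $B\cap B'$. The set $X\cap X'$ is a union of blocks of $\mathcal B_i$.

Every union of disjoint blocks has exactly $b$ ordinary places per leading place. By subtraction, so does $B\cap B'$. It contains the $\ell$th leading place, and hence $B=B'$. So at most $k$ blocks violate (A).

Over all $i$, at most $k(Q+k)\le2n^{3c+1}$ blocks are excluded. This is less than $\frac12\binom Nb$ for large $n$, which proves the claim.

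*Statement 1.* Take $B$ and $C$ from the claim. For $i\in C$, let $H_i$ be the target obtained by adding $B$ to $\mathcal B_i$. Put
$$p_0=p(\{B\}),\qquad K=L(\{p_0,p_1,\dots,p_k\}).$$
Every $L(H_i)$ contains $K$. By the claim, (A) also holds with $p_0$ included.

A term outside $K$ lies in at most one $L(H_i)$. Indeed, suppose it lies in $L(H_i)$ and $L(H_j)$ with $i\ne j$. Replacing its entries on $B$ by $0$ gives a member of $L(p_i)\cap L(p_j)=\{\mathbf 0\}$. The term then lies in $L(p_0)\subseteq K$, a contradiction.

Each $L(H_i)$ does contain a term outside $K$: take an instance of the enlarged pattern that is nonzero on $B$ and on an older block. So the targets $H_i$ are pairwise inequivalent.

While $|C|\ge2$, the adversary declares a term positive exactly when it lies in $K$. Whenever it declares a term negative, it deletes from $C$ the index, if any, whose target covers that term. This specifies the answers to membership queries.

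For an equivalence query with $H\in TP^k$, let $u_i$ be the instance of $p_i$ that gives every variable the value $c_1$, for $0\le i\le k$. If $H$ misses some $u_i$, return it as a positive counterexample.

Otherwise one pattern of $H$ covers two of them, say $u_i$ and $u_j$. Let $z$ agree with these tuples where they agree. Give it the entry $c_2$ where their entries are $(c_0,c_1)$, and $c_3$ where they are $(c_1,c_0)$. By Lemma 1, $z\preceq u_i\sqcup u_j$, so $z\in L(H)$.

Each $L(p_l)$ is closed under entrywise maps that fix $0$, and such maps take $z$ to $u_i$ and to $u_j$. By (A), no $L(p_l)$ contains both. Hence $z\notin K$, and the adversary returns $z$ as a negative counterexample.

Each query removes at most one index from $C$, and the learner cannot finish while two remain. When one index $i$ remains, the adversary adds $B$ to $\mathcal B_i$. This preserves (A) and (B). The total number of queries is at least
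$$(G-1)\sum_{j=1}^{k}\big(\lceil j/2\rceil-1\big)=\Omega(k^2n).$$

*Statement 2.* The adversary answers membership queries according to its current target. If a hypothesis differs from that target on a tuple over $\{c_0,c_1\}$, it returns such a tuple. Otherwise it adds a block $B$ as in the claim, and returns the tuple with $c_1$ on $B$ and $0$ elsewhere. This tuple has just become positive, so it is a counterexample.

Until all rounds are complete, the claim provides two inequivalent targets consistent with the answers. Hence at least $k(G-1)=\Omega(kn)$ equivalence queries are made. □

Finally, the polynomial range in Corollary 14 cannot be extended much without solving the DNF learning problem. We pad the usual encoding of DNF by tree patterns (cf. [5, Section 6]).

**Proposition 16.** *Fix $0<\varepsilon<1$. Suppose that $TP^k$ is learnable in time polynomial in $k$, $n$ and $\|\Sigma\|$ whenever $|\Sigma|\ge k^{1-\varepsilon}$, with unions of patterns as hypotheses. Then $t$-term DNF over $N$ variables is learnable from equivalence and membership queries in time polynomial in $t$ and $N$, with circuits as hypotheses.*

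*Proof.* Let $s=\lceil(t+N)^{1/\varepsilon}\rceil+2$. Take one binary symbol and $s-1$ constants, including $0$ and $1$. Encode each DNF term as an $N$-tuple whose entries are $0$, $1$ or distinct variables. For each place and each symbol other than $0$ and $1$, add the pattern of all tuples having that root symbol at that place.

The union has $k=t+N(s-2)\le s^{1+\varepsilon}$ patterns, so $s\ge k^{1-\varepsilon}$. It agrees with the DNF on Boolean $N$-tuples, covers all other $N$-tuples, and covers nothing else. Its membership queries can therefore be simulated.

For an equivalence query, submit a circuit that evaluates the hypothesis on Boolean tuples. Either the DNF has been learned, or we obtain a valid counterexample of size $O(N)$. □

## 7 Concluding Remarks

In the model of [5], with a binary symbol and $3\le k\le n^{O(1)}$, the deterministic query complexity of $TP^k$ is $\Theta(k^2n)$, and a polynomial time algorithm attains it. Efficient learning also does not require compactness: with larger unions as hypotheses, an alphabet of $\varepsilon k$ symbols suffices for polynomial time. Over any fixed alphabet, the exponent of $n$ can be made independent of $k$.

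Three questions remain. We do not know whether the bounds of Theorem 13 can be achieved by a proper learner when $|\Sigma|\le k$. We do not know whether the factor $2^{O(k)}$ in its second bound can be removed. Finally, over a fixed alphabet our dependence on $k$ is $k^{O(k)}$, whereas $2^{O(k)}$ [7, 8] and $2^{\tilde O(\sqrt k)}$ [2] are known for DNF. It is open whether those bounds extend to patterns with repeated variables.
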